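# A Short Proof of the Observe-then-Plan Guarantee for Action-Contingent Noiselessly Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that pays to see its state must learn both how to act and when to look. Nam, Fleming and Brunskill modeled this problem as an ACNO-MDP. They proved that *Observe-then-Plan*, which observes throughout exploration and then plans in the estimated model, is $\epsilon$-optimal after $\tilde O(S^5A^2H^5R_{\max}^3/\epsilon^3)$ episodes. Their proof rests on a refinement of the regret analysis of the EULER algorithm. We prove the guarantee from Hoeffding's inequality, one coupling and a count of visits. The proof uses an R-max-style exploration rule and lowers $S^5A^2$ to $S^2A$. A further elementary lemma covers the original EULER exploration rule. Neither argument invokes a regret bound or a reward-free exploration theorem.

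## 1 Introduction

In many sequential decision problems the state can be measured exactly, but only at a price, as when a clinician orders a laboratory test. Nam, Fleming and Brunskill [1] call such environments *Action-Contingent Noiselessly Observable MDPs* (ACNO-MDPs). Their main theorem says that a near-optimal policy can be learned in polynomially many episodes, with no assumption on the dynamics.

Their proof has five lemmas. It classifies states by how easily they can be reached, and shows that the reachable ones are visited often. It then propagates estimation errors through $\alpha$-vectors. The visitation step imports the regret analysis of EULER [2], together with a value-dependent refinement by Jin et al. [3].

Our proof tracks one quantity: the probability that a policy *escapes* the set of well-sampled state-action pairs. If some policy is likely to escape in the estimated model, running it yields new data. If no policy is, the model evaluates every policy correctly, including those that skip observations. A single coupling proves both statements.

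**Our contributions.**

- A short, self-contained proof of the *Observe-then-Plan* guarantee with a bound smaller by a factor of $S^3A$ (Appendix A). It uses the freedom, granted in [1, Section 4.1], to choose the exploration rule.
- A proof for the EULER instantiation in [1, Algorithm 3] (Appendix B). One additional lemma replaces EULER's regret analysis, because it suffices to reach each state a *constant fraction* as often as the best policy does. Appendix A does not depend on this lemma.

## 2 Related work

The division into known and unknown pairs, and the alternative between escaping and having an accurate model, come from $E^3$ [4] and R-max [5]; see also Kakade [6]. The closest antecedent of our exploration rule is R-max run without rewards, which Jin et al. [3] analyze for MDPs under the name ZeroRMax. We claim none of these ideas. Our observation is that, expressed as a coupling of histories, they handle exploration and partially observed planning together, and already give the $H^5/\epsilon^3$ dependence of [1].

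Sharper rates are known in neighboring settings. Kaufmann et al. [7] and Ménard et al. [8] obtain $\epsilon^{-2}$ rates for reward-free exploration in MDPs, using recursive confidence bounds and pseudo-counts. Lee et al. [9] obtain an $\epsilon^{-2}$ rate for POMDPs whose states are revealed after each training episode, using optimistic POMDP planning in every episode. Chen et al. [10] study delayed and missing observations, and Ryabchenko and Mou [11] study a generalization of ACNO-MDPs. We aim for a short proof and do not claim the best rate.

Appendix B borrows the device of losing a factor $1+1/H$ per step from Azar et al. [12]. The usefulness of bonuses of order $1/n$ for pure exploration was shown in [8].

## 3 Problem setting

**ACNO-MDPs.** There are $S$ states, $A$ control actions, a horizon $H$, a discount $\gamma\in[0,1]$ and a known initial distribution $b_0$. At each step $t=1,\dots,H$ the agent picks a control action and decides whether to observe the next state. A *pair* $x=(s,a)$ consists of a state and a control action. The next state has law $p_x$ whether or not it is observed.

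Rewards lie in $[0,R]$, where $R=R_{\max}$. Their means satisfy
$$r(s,a_{\text{observe}})=r(s,a_{\text{not observe}})+c(s,a)$$
for a known cost $c(s,a)\le0$. In particular $|c|\le R$.

As in [1, Algorithm 1], an agent that always observes records every tuple $(s,a,s',\text{reward})$. (If the first state is hidden, replace it by one new start state whose transitions and rewards are the $b_0$-mixtures.)

**Policies.** A *policy* is any randomized rule that chooses the next action from the states and actions so far. An *ACNO policy* is one that uses the states only through its observations. Neither class depends on $p$ or $r$. We write $V^\pi$ for the expected discounted return from $b_0$, and $V^*$ for its maximum over ACNO policies.

**Parameters.** Let $\delta\in(0,1)$. We assume $0<\epsilon<HR$, since for larger $\epsilon$ every policy is $\epsilon$-optimal. Put
$$\eta=\frac{\epsilon}{14HR},\qquad m=\left\lceil\frac{H^2}{2\eta^2}\ln\frac{2^{S+1}SA}{\delta}\right\rceil,\qquad N=\left\lceil\frac{4SAm}{\eta}\right\rceil,\qquad \iota=\ln\frac{SAH}{\delta\eta}.$$
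Up to a constant factor, $\iota$ is the logarithm in [1, Lemma 2], which the theorem there writes as $O(\ln(SAH/\delta\epsilon))$.

## 4 Algorithms

*Observe-then-Plan* first explores while always observing. It then returns an optimal ACNO policy $\hat\pi$ for the empirical model $\hat{\mathcal M}$.

In this model, $\hat p_x$ and $\hat r(s,a_{\text{observe}})$ are averages over the recorded visits to $x=(s,a)$. For an unvisited pair they are an arbitrary distribution and an arbitrary number in $[0,R]$. We set $\hat r(s,a_{\text{not observe}})=\hat r(s,a_{\text{observe}})-c(s,a)$. Thus $0\le\hat r\le2R$, and both versions of an action have the same estimation error. Values in $\hat{\mathcal M}$ are written $\hat V^\pi$.

### 4.1 Exploration by escape

A pair is *known* once it has $m$ recorded visits. An episode *escapes* if it plays a pair that was unknown when the episode began. Let $q(\pi)$ and $\hat q(\pi)$ be the escape probabilities of $\pi$ in the true and the empirical model.

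---
**Algorithm 1** *Observe-then-Plan* with exploration by escape

1. Repeat at most $N$ times:
   - Find a policy $\pi$ that maximizes $\hat q(\pi)$.
   - If $\hat q(\pi)\le2\eta$, go to step 2.
   - Run $\pi$ for one episode, always observing. Update the model and the known set.
2. Return an optimal ACNO policy $\hat\pi$ for $\hat{\mathcal M}$.
---

Maximizing $\hat q$ is a finite-horizon reachability problem. Backward induction solves it over all policies, and yields a maximizer that depends only on the current state and time. An agent that always observes can execute this maximizer.

### 4.2 Exploration by EULER

Algorithm 3 of [1] treats each pair $(s^\circ,a^\circ)$ in turn as a target. It runs EULER for $N_0$ episodes on an auxiliary MDP in which $s^\circ$ is terminal and pays $1$, and all other rewards are $0$. On reaching $s^\circ$, the agent plays $a^\circ$ and records the outcome. Exploration takes $SAN_0$ episodes in total.

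## 5 Analysis

**Theorem 1.** *In any tabular ACNO-MDP, with probability at least $1-\delta$, Observe-then-Plan returns a policy with $V^{\hat\pi}\ge V^*-\epsilon$ after $O(S^5A^2H^5R^3\iota^4/\epsilon^3)$ episodes. More precisely, the following numbers of episodes suffice.*

*(i) With exploration by escape:*
$$O\!\left(\frac{SA\,\big(S+\ln(A/\delta)\big)H^5R^3}{\epsilon^3}\right).$$

*(ii) With exploration by EULER:*
$$O\!\left(\frac{S^2A(S+\iota)H^5R^3}{\epsilon^3}+\frac{S^4A^2H^3R\,\iota^2}{\epsilon}\right).$$

Since $\epsilon<HR$, each of these implies the first bound, which is Theorem 1 of [1].

Table 1: Comparison of the proofs.

| Proof | Exploration | Imported RL results | Factor multiplying $H^5R^3/\epsilon^3$, up to logarithms |
|---|---|---|---|
| Nam et al. [1] | EULER | EULER's regret bound, its refinement in [3], value difference lemma | $S^5A^2$ |
| Theorem 1(i) | escape | none | $S^2A$ |
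| Theorem 1(ii) | EULER | none | at most $S^4A^2$ |

*Proof sketch.* (The appendices contain the complete proofs.) Run any policy side by side in the true and empirical models. Except with probability $\eta$, the two runs agree until they escape. So while Algorithm 1 continues, each episode escapes with probability at least $\eta$. There can be at most $SAm$ escapes, so it stops within $O(SAm/\eta)$ episodes. From then on, the two runs of any policy agree to the end with probability at least $1-3\eta$, and planning in the empirical model is nearly optimal.

## 6 Conclusion

The *Observe-then-Plan* guarantee needs neither a regret theorem nor a calculation with beliefs. The observation structure enters in two places: the agent can buy the state during exploration, and doing so leaves the dynamics unchanged. As in [1], the result counts episodes only. It does not bound the computation needed for the final planning step.

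# Appendix

## Appendix A. Proofs

**Definition 1.** The empirical model is *accurate* if, at every known pair, the total variation distance between $\hat p_x$ and $p_x$ is at most $\eta/H$, and $|\hat r-r|\le\eta R/H$.

We first derive Theorem 1(i), and then prove the two lemmas it uses.

*Proof of Theorem 1(i).*

**Exploration stops.** Let $J_k$ be the number of escapes in the first $k$ episodes. Each escape raises a visit count that was below $m$, so $J_k\le SAm$.

Let $G_k$ be the event that episodes $1,\dots,k$ are all run, each starting with an accurate model. This event is determined before episode $k$ begins. On $G_k$, the policy of episode $k$ has $\hat q>2\eta$, so $q>\eta$ by Lemma 2(a). Since $1-e^{-1}\ge\frac12$,
$$\mathbb E\big[e^{-J_k}\mathbf 1_{G_k}\big]\le(1-\eta/2)\,\mathbb E\big[e^{-J_{k-1}}\mathbf 1_{G_{k-1}}\big].$$
Iterating gives $\Pr(G_N)\le e^{SAm-\eta N/2}\le e^{-SAm}\le\delta/2$. Together with Lemma 1, this shows that with probability at least $1-\delta$ the loop ends through its test, at which point
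$$\text{the model is accurate, and }\ \hat q(\pi)\le2\eta\ \text{ for every policy }\pi.\tag{1}$$

**Planning succeeds.** Under (1), Lemma 2(b) gives $|V^\pi-\hat V^\pi|\le7\eta HR=\epsilon/2$ for every $\pi$. If $\pi^*$ is an optimal ACNO policy, then
$$V^{\hat\pi}\ge\hat V^{\hat\pi}-\epsilon/2\ge\hat V^{\pi^*}-\epsilon/2\ge V^*-\epsilon.\tag{2}$$
At most $N$ episodes were used, and $N$ has the stated order. $\square$

**Lemma 1.** *Under any exploration rule, with probability at least $1-\delta/2$ the model is accurate at all times.*

*Proof.* Put $\beta=\eta/H$. We use Hoeffding's inequality in its time-uniform form: for i.i.d. $Y_i\in[0,1]$ with mean $\mu$,
$$\Pr\Big(\exists n\ge m:\ \tfrac1n\textstyle\sum_{i\le n}Y_i>\mu+\beta\Big)\le e^{-2m\beta^2}.$$
(This is the maximal inequality for the nonnegative supermartingale $\exp\big(4\beta\sum_{i\le n}(Y_i-\mu)-2n\beta^2\big)$.)

For each pair, draw an infinite i.i.d. list of outcomes in advance, and let the $n$th recorded visit return the $n$th entry. This does not change the law of the process.

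Apply the inequality to the indicators of the $2^S-2$ nonempty proper sets of next states, and to $\text{reward}/R$ and $1-\text{reward}/R$. The indicators control the total variation distance, and the last two variables control the reward error. Over all pairs, the failure probability is at most $SA\,2^Se^{-2m\beta^2}\le\delta/2$. $\square$

**Lemma 2.** *Fix a known set and an accurate model. Every policy $\pi$ satisfies*

*(a)* $|q(\pi)-\hat q(\pi)|\le\eta$;

*(b)* $|V^\pi-\hat V^\pi|\le HR\,\big(3\eta+2\hat q(\pi)\big)$.

*Proof.* Run $\pi$ in both models from the same initial state. While the two histories agree, use the same action in both. If its pair is known, draw the two next states from a maximal coupling, so that they differ with probability at most $\eta/H$. After a disagreement or an unknown pair, let the runs continue independently.

Let $F$ be the event that one of the coupled draws disagrees. There are at most $H$ such draws, so $\Pr(F)\le\eta$. Outside $F$, the runs coincide up to and including the first unknown pair, or throughout if there is none. So outside $F$ one run escapes exactly when the other does, which proves (a).

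With probability at least $1-\eta-\hat q(\pi)$, the runs are therefore identical and use only known pairs. In that case the discounted sums of $r$ and of $\hat r$ along the two runs differ by at most $\eta R$. In every case both sums lie in $[0,2HR]$. Taking expectations,
$$|V^\pi-\hat V^\pi|\le\eta R+2HR\big(\eta+\hat q(\pi)\big),$$
which implies (b). $\square$

## Appendix B. The EULER instantiation

We show that exploration by EULER also ends in situation (1).

Fix a target $(s^\circ,a^\circ)$. Represent termination by an absorbing state of reward zero, so that the auxiliary MDP has $S'=S+1$ states. Its reward is $\rho(s,a)=\mathbf 1[s=s^\circ]$. Its optimal values $W_t$ lie in $[0,1]$, and $w(s^\circ)=\langle b_0,W_1\rangle$ is the largest probability with which any policy visits $s^\circ$.

As in [1], EULER is given failure probability $\delta'=\delta/(4SA)$. Put
$$T=N_0H,\qquad L=\ln(28S'AT/\delta'),\qquad \ell=3L/2.$$

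*Proof of Theorem 1(ii).* Take any $N_0$ satisfying
$$N_0\ge\frac{41S}{\eta}\big(m+17S'^2AH^2\ell^2\big).\tag{3}$$
Since $\ell$ is logarithmic in $N_0$, there is a solution $N_0=O\big(S(m+S^2AH^2\iota^2)/\eta\big)$. For this choice $SAN_0$ has the stated order. The budget $N_0=CS^4AH^5R^3\iota^4/\epsilon^3$ of [1] also satisfies (3) when the constant $C$ is large enough.

With probability at least $1-\delta/2-SA\delta'\ge1-\delta$, the model is accurate and Lemma 3 below holds for every target. Suppose $(s^\circ,a^\circ)$ is still unknown at the end. Then its own run reached $s^\circ$ fewer than $m$ times, so Lemma 3 and (3) give $w(s^\circ)\le\eta/S$.

An escape must visit one of at most $S$ such states. Hence $q(\pi)\le\eta$ for every $\pi$. Lemma 2(a) now gives (1), and (2) follows as before. $\square$

**Lemma 3.** *Let $N_0\ge S'H$, and let $h$ be the number of episodes in which EULER reaches $s^\circ$. With probability at least $1-\delta'$,*
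$$N_0\,w(s^\circ)\le41\big(h+17S'^2AH^2\ell^2\big).$$

*Proof.* In this proof, $p$, $\hat p$ and the counts $n=n(x)$ refer to the auxiliary MDP and to this run of EULER. We write $p_xf$ for the mean of $f$ under $p_x$.

**The algorithm.** Before each episode, EULER [2, Algorithm 1] sets $U_{H+1}=\underline U_{H+1}=0$ and computes
$$Q_t(x)=\min\{H-t+1,\ \rho(x)+\hat p_xU_{t+1}+B_t(x)\},\qquad U_t(s)=\max_aQ_t(s,a).$$
It then acts greedily with respect to $Q$. The cap is the number of remaining rewards, which is printed as $H-t$ in [2]. The bonus is infinite when $n\le1$. Since $\rho$ is deterministic, for $n\ge2$ it equals
$$B_t(x)=\sqrt{\frac{2L\operatorname{Var}_{\hat p_x}U_{t+1}}{n}}+\sqrt{\frac{2L\,\hat p_x(U_{t+1}-\underline U_{t+1})^2}{n}}+\frac{\frac43HL+H\sqrt{2L}}{n}+\frac{(H+7)L}{3(n-1)}.$$
The lower estimate $\underline U_t(s)$ is the positive part of $\rho(x)+\hat p_x\underline U_{t+1}$ minus a nonnegative bonus, where $x$ is the greedy pair. By induction, $0\le\underline U_t\le U_t\le H-t+1$.

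Both the variance and the second moment in $B_t$ are therefore at most $H\hat p_xU_{t+1}$. By the AM–GM inequality, the two square roots sum to at most $\hat p_xU_{t+1}/H+2H^2L/n$. The other two terms sum to between $5HL/(3n)$ and $8HL/n$. So for $n\ge2$,
$$\frac{H\ell}{n}\le B_t(x)\le\frac{\hat p_xU_{t+1}}{H}+\frac{10H^2\ell}{n}.\tag{4}$$
We use nothing else about the bonus.

**Concentration.** Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with conditional means $\mu_i$, and let $0<\lambda\le1$. Each of the inequalities
$$\sum Y_i\ge(1-\lambda)\sum\mu_i-\ell/\lambda,\qquad\sum Y_i\le(1+\lambda)\sum\mu_i+\ell/\lambda\tag{5}$$
fails with probability at most $e^{-\ell}$. Indeed, $e^u\le1+u+u^2$ for $|u|\le1$, so $\mathbb E[e^{\theta Y_i}\mid\text{past}]\le e^{(\theta+\theta^2)\mu_i}$ for $\theta=\pm\lambda$. Markov's inequality applied to $\exp\big(\theta\sum Y_i-(\theta+\theta^2)\sum\mu_i\big)$ gives (5).

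Apply (5) with $\lambda=1/H$ to outcome lists drawn in advance, as in Lemma 1. For all $x$, $s'$, $t$ and $1\le n\le T$ we obtain
$$\hat p_xW_{t+1}\ge\Big(1-\frac1H\Big)p_xW_{t+1}-\frac{H\ell}{n},\qquad\hat p_x(s')\le\Big(1+\frac1H\Big)p_x(s')+\frac{H\ell}{n}.\tag{6}$$

Let $g(n)=\min\{H,\,12S'H^2\ell/n\}$, with $g(0)=H$. If episode $k$ starts with counts $n_k$ and plays $x_1,\dots,x_H$, put
$$Z_k=\sum_{t=1}^H\big(\rho(x_t)+g(n_k(x_t))\big)\in[0,2H^2].$$
Applying (5) to $Z_k/(2H^2)$ with $\lambda=1/2$ gives
$$\sum_{k\le N_0}\mathbb E[Z_k\mid\text{past}]\le2\sum_{k\le N_0}Z_k+8H^2\ell.\tag{7}$$

We have used (5) at most $3S'^2ATH$ times. Since $N_0\ge S'H$, we have $e^{L/2}\ge S'H$, so the total failure probability is at most $3S'ATe^{-L}\le\delta'$. Assume (6) and (7) from now on.

**A lower bound on $U$.** We claim that $U_t\ge(1-1/H)^{H-t}W_t$. This is clear for $t=H$. For $t<H$, the induction hypothesis and the left-hand inequalities in (4) and (6) give
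$$\rho(x)+\hat p_xU_{t+1}+B_t(x)\ge(1-1/H)^{H-t}\big(\rho(x)+p_xW_{t+1}\big).$$
The right side is at most $1$, so the inequality survives the cap. Maximizing over actions proves the claim. In particular $U_1\ge W_1/e$.

**An upper bound on $U$.** Let $x$ be the greedy pair at state $s$ and step $t$. Then
$$U_t(s)\le\rho(x)+g(n(x))+(1+1/H)^2\,p_xU_{t+1}.$$
This is trivial when $g(n(x))=H$, which includes the case $n(x)\le1$. Otherwise it follows from the right-hand inequalities in (4) and (6), together with $0\le U_{t+1}\le H$. Unrolling it along episode $k$ and using the lower bound gives
$$w(s^\circ)\le e\,\langle b_0,U_1\rangle\le e^3\,\mathbb E[Z_k\mid\text{past}].\tag{8}$$

**Counting.** The $j$th visit to a pair occurs in an episode with $n_k\ge j-H$. So the $g$-terms of one pair total at most
$$H^2+12S'H^2\ell\,(1+\ln T)\le13S'H^2\ell^2.$$
The $\rho$-terms total $h$. Hence $\sum_kZ_k\le h+13S'^2AH^2\ell^2$. Summing (8) over $k$ and applying (7), with $2e^3<41$, proves the lemma. $\square$
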